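# A short proof that greedy bisection is nearly optimal for monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a non-decreasing function $f:[0,1]\to[0,1]$ from adaptively chosen values, with a guaranteed error $\varepsilon$ in $L^p(\mu)$. Gaillard, Gerchinovitz and de Montbrun (2023) proved that their algorithm GreedyBox stops within $32p^2(\log_2(2/\varepsilon^2)+2)^2\,\mathcal N_p(f,\varepsilon)$ rounds, where $\mathcal N_p(f,\varepsilon)$ is the box-covering number of $f$. We give a short proof of this theorem for every $p\ge1$ and every probability measure $\mu$. One elementary inequality, used twice, shows that each round multiplies the error certificate by at most $1-1/(12\,\mathcal N_p(f,\varepsilon))$. This gives the stronger bound $2+12p\ln(1/\varepsilon)\,\mathcal N_p(f,\varepsilon)$. We also show that no deterministic algorithm avoids the remaining factor $p\ln(1/\varepsilon)$ in general.

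## 1 Introduction

Let $p\ge1$ be a real number and $\mu$ a probability measure on $[0,1]$, both known. How many values of an unknown non-decreasing function $f:[0,1]\to[0,1]$ must be observed before one can vouch for an approximation of $f$ in $L^p(\mu)$? Gaillard, Gerchinovitz and de Montbrun [1] answered this question for each $f$, up to logarithmic factors. The purpose of this paper is to prove their main theorem more simply.

***Online protocol.*** An algorithm receives an accuracy $\varepsilon>0$ and queries $f$ at one point after another. The values seen so far determine the next query, the decision to stop, and the output $\hat f$. All algorithms in this paper are deterministic.

***Learning goal.*** We call an algorithm *$\varepsilon$-valid* if, on every non-decreasing $f:[0,1]\to[0,1]$, it stops and its output satisfies
$$\|\hat f-f\|_p:=\Big(\int_{[0,1]}|\hat f-f|^p\,d\mu\Big)^{1/p}\le\varepsilon .$$
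The aim is to be $\varepsilon$-valid with few queries on each $f$.

***Main intuitions.*** Take $p=1$ and the Lebesgue measure. Between two consecutive queries, monotonicity confines the graph of $f$ to a box, and the total area $\xi$ of these boxes bounds the error. GreedyBox bisects a box of largest area, which removes half of that area.

Suppose that some unknown cover of the graph by $n$ boxes has total area at most $\xi$. At most $2n$ of the current boxes meet a breakpoint of this cover. At most $n$ others take up more than half the width of the cover box that contains them. All remaining boxes are narrow, and their total area is at most $\xi/2$, for the same reason that bisection halves an area. So at most $3n$ boxes carry half of $\xi$, and bisecting the largest one removes at least $\xi/(12n)$. The certificate therefore decreases geometrically.

### 1.1 Contributions and outline

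- Section 2 recalls the lower bound of [1], which is the benchmark for GreedyBox.
- Section 3 contains our main contribution, a short proof of [1, Theorem 2]. It keeps the algorithm and the hypotheses unchanged, and replaces the factor $p^2\log^2(1/\varepsilon)$ by $p\log(1/\varepsilon)$.
- Section 4 is a complement. It refines the bound for large covering numbers and shows that the result is tight up to an absolute constant.

No result from the literature is used without proof.

### 1.2 Definitions and notation

The following notions are those of [1].

***Boxes.*** A *box* is a set $B=[u,v]\times[y^-,y^+]\subseteq[0,1]^2$ with $u<v$ and $y^-\le y^+$. Its *base* is $[u,v]$. Its *width*, *height* and *cost* are
$$w(B)=\mu\big((u,v)\big),\qquad h(B)=y^+-y^-,\qquad \operatorname{cost}(B)=w(B)\,h(B)^p .$$
The cost is the $p$-th power of the generalized area used in [1]. For $0\le u<v\le1$ we write
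$$B[u,v]=[u,v]\times[f(u),f(v)].$$

***Box-covers.*** A *box-cover* of $f$ is a family of boxes $C_j=[c_{j-1},c_j]\times[y_j^-,y_j^+]$, $1\le j\le n$, with *nodes* $0=c_0<\dots<c_n=1$, such that $y_j^-\le f\le y_j^+$ on each open interval $(c_{j-1},c_j)$. The *box-covering number* $\mathcal N_p(f,\varepsilon)$ is the least number of boxes in a box-cover of total cost at most $\varepsilon^p$. It is non-increasing in $\varepsilon$.

The next lemma is proved in Appendix A. The proof of the main theorem needs it only to know that $\mathcal N_p(f,\varepsilon)$ is finite.

**Lemma 1.** *For every non-decreasing $f:[0,1]\to[0,1]$ and every $\varepsilon>0$,*
$$\mathcal N_p(f,\varepsilon)\le\lceil1/\varepsilon\rceil\qquad\text{and}\qquad\mathcal N_p(f,\varepsilon)\le2\,\mathcal N_p(f,2\varepsilon).$$

### 1.3 Related works

Worst-case integration of monotone functions was studied by Kiefer [2] and Novak [3], and GreedyBox descends from an algorithm in [3].

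The only earlier proof of the main theorem that we know is the one in [1]. It has three stages. It first compares $\mathcal N_p$ with a second covering number, which constrains each box separately (Lemma 8 there). It then counts the bisections on either side of each node, to bound the time at which all boxes are small (Lemma 3). Finally, an induction on the sorted areas shows that doubling the number of rounds halves the certificate (Lemma 4). The last two stages each contribute a logarithm. We replace all three by an estimate on a single round.

Several ingredients of our proof do come from [1]: the error certificate, the fact that bisection halves the cost of a box, and the separation of boxes that meet a node from those that do not. The additional observation is that the same halving inequality applies *inside the boxes of an optimal cover*, once at most one wide box is set aside in each.

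Showing that a greedy step gains a $1/\mathrm{OPT}$ share of what remains is the classical analysis of greedy set cover and submodular maximization [4, 5], and we borrow this scheme. For the integration of Lipschitz functions, Baran, Demaine and Katz [6] gave a deterministic algorithm with $O(\mathrm{OPT}\cdot\log(\varepsilon^{-1}/\mathrm{OPT}))$ queries, where $\mathrm{OPT}$ is the optimum for the instance, together with a matching lower bound. Section 4 gives monotone counterparts of these two results.

## 2 Lower bound

The statement and the argument of this section are from [1, Theorem 1]. We include them so that the near-optimality of GreedyBox is proved here in full.

**Theorem 1.** *An $\varepsilon$-valid algorithm makes at least $\mathcal N_p(f,2\varepsilon)-1$ queries on each non-decreasing $f:[0,1]\to[0,1]$.*

*Proof.* Suppose that it makes $Q$ queries on $f$. Adding $0$ and $1$ to the queried points gives nodes $0=c_0<\dots<c_n=1$ with $n\le Q+1$. Let $f^-$ and $f^+$ agree with $f$ at the nodes, and equal $f(c_{j-1})$ and $f(c_j)$ respectively on $(c_{j-1},c_j)$. Both functions are non-decreasing and produce the same run as $f$. They are thus within $\varepsilon$ of the same output, so
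$$\sum_{j=1}^n\operatorname{cost}\big(B[c_{j-1},c_j]\big)=\|f^+-f^-\|_p^p\le(2\varepsilon)^p .$$
These boxes form a box-cover of $f$, hence $\mathcal N_p(f,2\varepsilon)\le Q+1$. ∎

## 3 Upper bound

We now recall the algorithm, state the main theorem and prove it.

### 3.1 Algorithm and main result

At round $t$, GreedyBox holds the family $\mathcal B_t$ of the $t$ boxes $B[u,v]$ for which $u<v$ are consecutive queried points. Its *certificate* is
$$\xi_t=\sum_{B\in\mathcal B_t}\operatorname{cost}(B).$$

> **Algorithm 1: GreedyBox** [1].
>
> **Input:** $\varepsilon\in(0,1]$, $p\ge1$ and $\mu$.
>
> **Init:** Query $f(0)$ and $f(1)$. Set $t=1$ and $\mathcal B_1=\{B[0,1]\}$.
>
> **While** $\xi_t>\varepsilon^p$:
> 1. Choose a box $B[u,v]\in\mathcal B_t$ of largest cost.
> 2. Query $f$ at a median $x$ of $\mu(\,\cdot\mid(u,v))$.
> 3. Obtain $\mathcal B_{t+1}$ by replacing $B[u,v]$ with $B[u,x]$ and $B[x,v]$, and increase $t$ by one.
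>
> **Output:** $\tau_\varepsilon=t$ and the piecewise-affine interpolant $\hat f_{\tau_\varepsilon}$ of the $\tau_\varepsilon+1$ observed values.

Ties and medians may be chosen arbitrarily. The selected box has positive cost, so the conditional distribution in Step 2 is defined, and its medians lie in $(u,v)$. Since widths are measured on open intervals, both new boxes have at most half the width of $B[u,v]$, even if $\mu$ has atoms. We set $\tau_\varepsilon=\infty$ if the loop never ends, a case that the theorem excludes.

**Theorem 2.** *Let $p\ge1$ and $\varepsilon\in(0,1]$, and let $\mu$ be a probability measure on $[0,1]$. On every non-decreasing $f:[0,1]\to[0,1]$, GreedyBox stops, its output satisfies $\|\hat f_{\tau_\varepsilon}-f\|_p\le\varepsilon$, and*
$$\tau_\varepsilon\le2+12\,p\,\ln(1/\varepsilon)\,\mathcal N_p(f,\varepsilon).\tag{1}$$

Two comments precede the proof.

*The original bound follows.* Put $n=\mathcal N_p(f,\varepsilon)\ge1$ and $L=\log_2(2/\varepsilon^2)+2$. Then $L\ge3+2\ln(1/\varepsilon)$, so (1) gives
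$$\tau_\varepsilon\le6pLn\le32p^2L^2n .$$
This is the bound of [1, Theorem 2].

*Near-optimality on each function.* Suppose that some $\varepsilon$-valid algorithm makes $Q$ queries on $f$. Lemma 1 and Theorem 1 give $\mathcal N_p(f,\varepsilon)\le2(Q+1)$. GreedyBox therefore makes at most $3+24p\ln(1/\varepsilon)(Q+1)$ queries on $f$.

### 3.2 Proof of Theorem 2

We use two lemmas. The first says that boxes of at most half the width have at most half the cost.

**Lemma 2.** *Let $B_1,\dots,B_k$ be distinct boxes of the same family $\mathcal B_t$. If they are all contained in a box $C$ and all have width at most $w(C)/2$, then*
$$\sum_{i=1}^k\operatorname{cost}(B_i)\le\tfrac12\operatorname{cost}(C).$$

*Proof.* Since $f$ is non-decreasing, the vertical ranges of the $B_i$ have disjoint interiors. Hence $\sum_ih(B_i)\le h(C)$. As $p\ge1$,
$$\sum_iw(B_i)\,h(B_i)^p\le\frac{w(C)}2\Big(\sum_ih(B_i)\Big)^p\le\frac{w(C)\,h(C)^p}2 .\qquad∎$$

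The second lemma measures the progress made in one round.

**Lemma 3.** *Let $t<\tau_\varepsilon$. If $f$ has a box-cover $C_1,\dots,C_n$ of total cost at most $\xi_t$, then*
$$\xi_{t+1}\le\Big(1-\frac1{12n}\Big)\,\xi_t .$$

*Proof.* Mark a box of $\mathcal B_t$ if

- (a) its base contains one of the nodes $c_0,\dots,c_n$ of the cover, or
- (b) it is contained in some $C_j$ and has width greater than $w(C_j)/2$.

Each interior node lies in at most two bases, while $c_0$ and $c_n$ lie in one each. So (a) marks at most $2n$ boxes. The bases have disjoint interiors, so (b) marks at most one box in each $C_j$. In total, at most $3n$ boxes are marked.

An unmarked box has its base inside some open interval $(c_{j-1},c_j)$. It is therefore contained in $C_j$, and its width is at most $w(C_j)/2$. By Lemma 2, applied in each $C_j$, the unmarked boxes have total cost at most
$$\tfrac12\sum_{j=1}^n\operatorname{cost}(C_j)\le\tfrac12\,\xi_t .$$
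The marked boxes thus have total cost at least $\xi_t/2$. Consequently the box $B$ selected at round $t$, whose cost is the largest, satisfies $\operatorname{cost}(B)\ge\xi_t/(6n)$.

Now apply Lemma 2 with $C=B$ to the two boxes that replace $B$. We obtain
$$\xi_{t+1}\le\xi_t-\tfrac12\operatorname{cost}(B)\le\xi_t-\frac{\xi_t}{12n}.\qquad∎$$

*Proof of Theorem 2.* Fix a box-cover with $n=\mathcal N_p(f,\varepsilon)$ boxes and total cost at most $\varepsilon^p$. Before stopping we have $\xi_t>\varepsilon^p$, so Lemma 3 applies to this cover at every round. Since $\xi_1\le1$, every $t<\tau_\varepsilon$ satisfies
$$\varepsilon^p<\xi_t\le\exp\Big(-\frac{t-1}{12n}\Big),\qquad\text{and so}\qquad t<1+12pn\ln(1/\varepsilon).$$
Hence the algorithm stops and (1) holds.

On the base of each final box $B[u,v]$, both $f$ and $\hat f_{\tau_\varepsilon}$ take their values in $[f(u),f(v)]$, and they agree at $u$ and $v$. Integrating over the open bases gives $\|\hat f_{\tau_\varepsilon}-f\|_p^p\le\xi_{\tau_\varepsilon}\le\varepsilon^p$. ∎

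## 4 Improvement for large covering numbers

Lemma 3 allows a different cover at each round. Early on, a coarse cover with few boxes is enough, and this improves the logarithmic factor.

### 4.1 A bound that uses all scales

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$\tau_\varepsilon\le2+12p\int_\varepsilon^1\mathcal N_p(f,\delta)\,\frac{d\delta}\delta .$$
*In particular, for every real $n$ with $\mathcal N_p(f,\varepsilon)\le n\le2/\varepsilon$,*
$$\tau_\varepsilon\le2+12pn\Big(1+\ln\frac2{n\varepsilon}\Big).\tag{2}$$

By Lemma 1, the choice $n=2/\varepsilon$ is always allowed. It gives the worst-case bound $\tau_\varepsilon\le2+24p/\varepsilon$, which has no logarithm.

*Proof.* Put $\delta_t=\xi_t^{1/p}$ and let $1\le t\le\tau_\varepsilon-2$, so that $\delta_{t+1}>\varepsilon$. Apply Lemma 3 to an optimal cover at scale $\delta_t$. It gives $\delta_{t+1}<\delta_t$ and
$$1\le12p\,\mathcal N_p(f,\delta_t)\ln\frac{\delta_t}{\delta_{t+1}}\le12p\int_{\delta_{t+1}}^{\delta_t}\mathcal N_p(f,\delta)\,\frac{d\delta}\delta ,$$
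because $\mathcal N_p(f,\cdot)$ is non-increasing. Summing over $t$ and using $\delta_1\le1$ proves the first bound.

For (2), Lemma 1 gives $\mathcal N_p(f,\delta)\le\min\{n,2/\delta\}$ on $[\varepsilon,1]$. The integral is thus at most
$$\int_\varepsilon^{2/n}\frac n\delta\,d\delta+\int_{2/n}^\infty\frac2{\delta^2}\,d\delta=n\ln\frac2{n\varepsilon}+n .\qquad∎$$

### 4.2 A matching lower bound for step functions

A step function has a small covering number, but an algorithm still has to locate its jumps. The standard adversary for binary search quantifies this.

**Proposition 4.** *Let $\mu$ be the Lebesgue measure, $m\ge1$ an integer and $0<\varepsilon<1/(2m)$. For every $\varepsilon$-valid algorithm, there is a non-decreasing $f:[0,1]\to[0,1]$ with $\mathcal N_p(f,\varepsilon)\le m+1$ on which the number of queries is at least*
$$p\,m\log_2\frac1{2m\varepsilon}.$$

*Proof.* Start with the open intervals $J_i=\big(\frac{i-1}m,\frac im\big)$, $1\le i\le m$. For $\theta\in\prod_iJ_i$, let
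$$f_\theta(x)=\frac1m\sum_{i=1}^m\mathbf 1_{\{x\ge\theta_i\}} .$$
Each $f_\theta$ has a box-cover made of $m+1$ boxes of height zero. Let $T$ be the largest number of queries made on these functions. If that number is unbounded, there is nothing to prove.

Answer the queries as follows. When a query $x$ falls in a current interval $J_i$, replace $J_i$ by a longest component of $J_i\setminus\{x\}$. In all cases, $f_\theta(x)$ now has the same value for all $\theta\in\prod_iJ_i$, and we return this value.

The answers are always consistent with some $f_\theta$, so the run ends after at most $T$ queries. If $J_i$ was shortened $k_i$ times, then its final length satisfies $|J_i|\ge2^{-k_i}/m$, and $\sum_ik_i\le T$.

Any $\theta,\theta'$ in the final product lead to the same output, so
$$(2\varepsilon)^p\ge\|f_\theta-f_{\theta'}\|_p^p=m^{-p}\sum_i|\theta_i-\theta_i'| .$$
Taking the supremum over $\theta,\theta'$ and using the convexity of $k\mapsto2^{-k}$, we get
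$$(2m\varepsilon)^p\ge\sum_i|J_i|\ge\frac1m\sum_i2^{-k_i}\ge2^{-T/m}.$$
Taking logarithms gives the claim. ∎

The case $m=1$ shows that the factor $p\ln(1/\varepsilon)$ in (1) has the right order. More generally, when $m\varepsilon\le1/4$, Proposition 4 matches (2) with $n=m+1$ up to an absolute constant.

## 5 Conclusion and future works

The near-optimality of GreedyBox comes from a property of each single round: until the algorithm stops, at most $3\,\mathcal N_p(f,\varepsilon)$ boxes carry half of the certificate. This proves the main theorem of [1] with one logarithm instead of two.

The argument relies on dimension one, where a node meets at most two boxes. It would be interesting to find a substitute for this count for monotone functions of several variables.

## Appendix A. Proof of Lemma 1

We use the horizontal slicing of [1, Lemma 1], applied to an arbitrary box-cover. Fix an integer $m\ge1$ and a box $C=[u,v]\times[y^-,y^+]$ of the cover. If $h(C)=0$, leave $C$ unchanged. Otherwise, partition $[y^-,y^+]$ into $m$ intervals $Y_1,\dots,Y_m$ of equal length. By monotonicity, the sets $X_i=(u,v)\cap f^{-1}(Y_i)$ are intervals, possibly empty or reduced to a point, and they partition $(u,v)$.

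Replace $C$ by the boxes $\overline{X_i}\times\overline{Y_i}$ for which $X_i$ has non-empty interior. Their bases tile $[u,v]$, their heights equal $h(C)/m$, and their widths sum to at most $w(C)$. Doing this for every box yields a box-cover with at most $m$ times as many boxes and at most $m^{-p}$ times the total cost.

The first inequality follows by starting from the single box $[0,1]^2$ with $m=\lceil1/\varepsilon\rceil$. The second follows by starting from an optimal cover at scale $2\varepsilon$ with $m=2$. ∎
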